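# Learning Context-Free Grammars from Structural Data with Exponentially Fewer Queries

Claude

*Autonomous unpublished manuscript*

**abstract**

A context-free grammar can be learned from structural membership and structural equivalence queries at a cost polynomial in the size of its minimum tree automaton, which may be exponentially larger than the grammar. We give a randomized, always correct algorithm for the same protocol. It learns every context-free grammar in expected time polynomial in the sizes of that automaton and of the counter-examples. For every unambiguous grammar, its number of queries is polynomial in the size of the grammar itself and the logarithm of the counter-example size. We prove that the general query bound cannot be attained in deterministic polynomial time, and that its dependence on ambiguity is necessary for small conjectures. For a class containing all invertible and all LL($k$) grammars, we also make the running time polynomial in the size of the grammar.

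## 1 Introduction

Sakakibara [11], building on Angluin [1], shows that any context-free grammar $G$ can be learned up to structural equivalence from queries about unlabelled derivation trees. The time is polynomial in the number $n$ of states of the minimum tree automaton and the size $m$ of the largest counter-example. The exponent grows with the length $d$ of the longest production. Drewes and Högberg [6] obtain a bound polynomial in $m$ and in the size of the canonical grammar $G^*$, which is that automaton without its dead state. Both algorithms fill a table row for every state of $G^*$, and $G^*$ can be exponentially larger than $G$ even when $G$ is unambiguous.

We show that most of these queries are unnecessary. We keep the protocol, so every conjecture is a context-free grammar and every membership query is an explicitly written tree. Our algorithm runs in expected time polynomial in $|G^*|$ and $m$. Its number of queries is polynomial in the alphabet size, $\log m$, and a rank $r\le |G^*|+2$ (Theorem 5). For an unambiguous grammar $r\le |G|+2$, which gives an exponential saving. If at most $k$ derivation trees share a skeleton, then $|G|^{O(k)}\log m$ queries suffice.

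Two lower bounds accompany this. Deterministic polynomial-time learners can need exponentially more queries (Theorem 7), and an exponent linear in $k$ is necessary when conjectures have size polynomial in $|G^*|$ (Theorem 8).

We do not obtain time polynomial in $|G|$ for all unambiguous grammars. Theorem 9 obtains it, deterministically and for fixed $d$ and $k$, for a class containing all canonical grammars and all LL($k$) grammars. That theorem contains the main theorem of [11] and can be exponentially faster.

The closest earlier work concerns multiplicity automata. Habrard and Oncina [8] and Marušić and Worrell [9], following the word case [4], learn multiplicity tree automata at a cost governed by rank. Their teacher must accept weighted automata as conjectures, and their output is not a context-free grammar. Determinizing their conjectures does not give a polynomial-time algorithm, because an intermediate conjecture can be far larger than $G^*$. Our new step is to refute such a conjecture by testing a randomly chosen piece of it.

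Fisman, Nitay and Ziv-Ukelson [7] learn weighted grammars that they call structurally unambiguous, by means of co-linear automata. For a 0/1-valued series such an automaton needs a state for each distinct nonzero Hankel row, so in our setting its size corresponds to $G^*$ rather than $G$.

## 2 Preliminaries

A *skeleton* over $\Sigma$ is a leaf $a\in\Sigma$ or a tree $\sigma(s_1,\dots,s_j)$, where $j\ge1$ and the $s_i$ are skeletons. Its size $|s|$ is its number of nodes. Grammars are $\epsilon$-free and, as in [11], may have several start symbols. The size $|G|$ is the number of terminals and nonterminals plus the total length of the right-hand sides.

A nonterminal $A$ *derives* $s$ if $s$ results from a derivation tree with root $A$ by relabelling the internal nodes with $\sigma$. The *structural description* $T(G)$ is the set of skeletons derived by start symbols. Grammars with the same structural description are *structurally equivalent*.

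The *structural ambiguity* of $G$ is the largest number of derivation trees from start symbols that share one skeleton. It is 1 for an unambiguous grammar. A grammar is *invertible* if no two productions have the same right-hand side. In that case every skeleton has at most one derivation tree, whatever the root.

Let $G$ be the unknown grammar, without useless symbols, and let $T=T(G)\neq\emptyset$. The learner knows $\Sigma$ and the maximum length $d$ of a right-hand side. A *membership query* asks whether a skeleton is in $T$. An *equivalence query* proposes a grammar $G'$ and receives either *yes* or a skeleton in the symmetric difference of $T$ and $T(G')$. We write $m$ for a bound on the size of these counter-examples; the learner does not know it. Logarithms have base 2.

Two non-leaf skeletons are *equivalent* if replacing one by the other inside a skeleton never changes membership in $T$. Write $[s]$ for the class of $s$, and $[a]=a$ for $a\in\Sigma$. The *canonical grammar* $G^*$ has the production
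$$[\sigma(s_1,\dots,s_j)]\to[s_1]\cdots[s_j]$$
for each non-leaf subtree $\sigma(s_1,\dots,s_j)$ of a member of $T$. Its start symbols are the classes of members of $T$. Its nonterminals are the non-dead states of the minimum tree automaton, so $|G^*|=O(d(n+|\Sigma|)^d)$. It is invertible and $T(G^*)=T$. No invertible grammar for $T$ is smaller, since the skeletons derived by one nonterminal of such a grammar are equivalent.

To keep $d$ out of the exponent, we code skeletons by binary trees. A *term* is built from the symbols in $\Sigma\cup\{\vdash,\dashv\}$ by a formal binary operation $\circ$, with omitted parentheses grouped to the left. The *code* of a skeleton is given by
$$\bar a=a,\qquad \overline{\sigma(s_1,\dots,s_j)}={\vdash}\circ\bar s_1\circ\cdots\circ\bar s_j\circ{\dashv}.$$
It has at most $4|s|$ nodes. Each subterm of a code is a symbol, the code of a non-leaf subtree, or an *open* term ${\vdash}\circ\bar s_1\circ\cdots\circ\bar s_i$ listing the first $i\ge1$ children of a node.

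A *context* $e$ is a term with exactly one leaf labelled by a new symbol $\Box$, and $e\#x$ is the result of substituting $x$ for that leaf. Put $f(x)=1$ if $x$ is the code of a member of $T$, and $f(x)=0$ otherwise. A value of $f$ costs at most one membership query. The *rank* $r$ is the rank over $\mathbb F_2$ of the matrix $(f(e\#x))_{x,e}$. Put $R=r+|\Sigma|$.

The next proposition adapts the standard rank bound for unambiguous automata.

**Proposition 1**

*(a) If $T$ is the set of skeletons having an odd number of derivation trees from start symbols in a grammar $G'$, then $r\le|G'|+2$. In particular $r\le|G^*|+2$, and $r\le|G|+2$ if $G$ has structural ambiguity 1.*

*(b) If $G$ has structural ambiguity at most $k$, then $r\le(|G|+3)^k$.*

*(c) $d\le r$.*

Proof. Let $g(x)$ count the derivation trees from start symbols of $G'$ whose skeleton has code $x$. Consider row $x$ of the matrix $(g(e\#x))$.

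If $x$ is the code of a non-leaf skeleton $s$, split each derivation tree at the root of $s$. This gives $g(e\#x)=\sum_A I_A(x)\,O_A(e)$, where $I_A$ counts derivations of $s$ from $A$, and $O_A$ counts their completions in $e$.

If $x$ is an open term with $i$ children, split according to the production used at their parent. This gives a similar sum over the productions of length at least $i$. Its first factors count derivations of the first $i$ children, and its second factors depend only on the production, $i$ and $e$.

Every other $x$ is one of $|\Sigma|+2$ symbols or has a zero row. Hence all rows are integer combinations of $|G'|+2$ fixed integer rows. Reduction modulo 2 proves (a).

For (b), take $G'=G$. Then $f=1-\prod_{i=1}^k(1-g/i)$. The entrywise $j$-th power of a matrix of rank $\rho$ has rank at most $\rho^j$. So the matrix of $f$ has rational rank at most $\sum_{j\le k}(|G|+2)^j\le(|G|+3)^k$, and its rank over $\mathbb F_2$ is no larger.

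For (c), take a code $e\#({\vdash}\circ\bar s_1\circ\cdots\circ\bar s_d\circ{\dashv})$ of a member of $T$. For $1\le i,j\le d$ put
$$x_i={\vdash}\circ\bar s_1\circ\cdots\circ\bar s_i,\qquad e_j=e\#(\Box\circ\bar s_{j+1}\circ\cdots\circ\bar s_d\circ{\dashv}).$$
Then $f(e_i\#x_i)=1$. For $i>j$ we have $f(e_j\#x_i)=0$, since a node has more than $d$ children. This triangular submatrix has rank $d$. Q.E.D.

## 3 The learning algorithm

An *observation table* consists of terms $x_1,\dots,x_\rho$ and contexts $e_1=\Box,e_2,\dots,e_\rho$. Put
$$row(x)=(f(e_1\#x),\dots,f(e_\rho\#x)).$$
We require that $row(x_1),\dots,row(x_\rho)$ form a basis of $\mathbb F_2^\rho$, so $\rho\le r$. The learner stores the rows of all symbols, of all $x_i$ and of all $x_i\circ x_j$.

Let $\odot$ be the bilinear operation with $row(x_i)\odot row(x_j)=row(x_i\circ x_j)$. Define $val(a)=row(a)$ for each symbol $a$, and $val(y\circ z)=val(y)\odot val(z)$. Computing $val$ needs no queries. A term $x$ is *faulty* if $val(x)\ne row(x)$, which can be checked with $\rho$ queries.

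The first lemma is the usual step of multiplicity learning [4, 8, 9], combined with a binary search in the manner of Rivest and Schapire [10].

**Lemma 2** *Given a faulty term with $M$ nodes, one can find a term and a context that extend the table, using polynomial time and $O(\rho\log M)$ membership queries.*

Proof. Maintain a connected set $P$ of nodes of the term such that its top node is faulty and every child outside $P$ of a node in $P$ is not faulty. Symbols are never faulty, so we may start with all internal nodes.

While $|P|\ge2$, choose $v\in P$ such that the part $P_v$ of $P$ at or below $v$ has between $|P|/4$ and $3|P|/4$ nodes. Such a node is found by repeatedly descending to the child with the larger part. Replace $P$ by $P_v$ if $v$ is faulty, and by $P\setminus P_v$ otherwise. After $O(\log M)$ checks we have a faulty subterm $y\circ z$ with $y$ and $z$ not faulty.

Write $row(y)=\sum_i\beta_i\,row(x_i)$ and $row(z)=\sum_j\gamma_j\,row(x_j)$. Let $e$ be a context of the table on which $row(y\circ z)$ and $val(y\circ z)$ differ. Then, in $\mathbb F_2$,
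$$1=\Big[f(e\#(y\circ z))+\sum_i\beta_if(e\#(x_i\circ z))\Big]+\sum_i\beta_i\Big[f(e\#(x_i\circ z))+\sum_j\gamma_jf(e\#(x_i\circ x_j))\Big].$$
With $\rho$ more queries we find a bracket equal to 1. If it is the first bracket, add $y$ and $e\#(\Box\circ z)$. If it is the bracket with index $i$, add $z$ and $e\#(x_i\circ\Box)$.

In either case, the new row minus a combination of the old rows is 0 on the old contexts and 1 on the new one. So the rows again form a basis. Q.E.D.

We next turn the table into a grammar, subject to a budget $K$ and a size limit $B$. The nonterminals form a set $Q$ of nonzero vectors. Each $v\in Q$ carries a non-leaf skeleton $t_v$ with $val(\bar t_v)=v$. For $a\in\Sigma$ put $t_a=a$. For a string $\alpha=X_1\cdots X_j$ over $Q\cup\Sigma$ with $1\le j\le d$, define
$$sk(\alpha)=\sigma(t_{X_1},\dots,t_{X_j}),\qquad open(\alpha)={\vdash}\circ\bar t_{X_1}\circ\cdots\circ\bar t_{X_j},\qquad out(\alpha)=val(open(\alpha)\circ{\dashv}).$$
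Call $\alpha$ *live* if $val(open(\alpha))\ne0$. Neither liveness nor $out(\alpha)$ depends on the choice of the $t_v$. By bilinearity, nonempty prefixes of live strings are live. So depth-first search lists the live strings with polynomial delay.

The procedure BUILD starts with $Q=\emptyset$ and repeats the following steps.

1. List the live strings. As soon as more than $K$ have been found, stop and report *overflow*.
2. Look for a live $\alpha$ such that $v=out(\alpha)\ne0$, $|sk(\alpha)|\le B$, and either $v\notin Q$ or $|sk(\alpha)|<|t_v|$. If there is one, put $v$ in $Q$, set $t_v:=sk(\alpha)$, and return to step 1.
3. Otherwise return the grammar with productions $out(\alpha)\to\alpha$, for all live $\alpha$ with $out(\alpha)\in Q$. Its start symbols are the vectors in $Q$ with first coordinate 1.

Each member of $Q$ is $out(\alpha)$ for some $\alpha$ in the last complete list, so $|Q|\le K$. Step 2 therefore succeeds at most $KB$ times. Thus BUILD runs in time polynomial in $K$, $B$ and $R$, and it asks no queries.

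**Lemma 3** *If BUILD returns $G'$, then every counter-example to $G'$ of size at most $B$ has a faulty code.*

Proof. By induction on derivations, if $v$ derives $s$ in $G'$ then $val(\bar s)=v$.

Conversely, let $s$ be a non-leaf skeleton with at most $d$ children per node, with $|s|\le B$ and $v=val(\bar s)\ne0$. We show by induction that $v\in Q$, that $|t_v|\le|s|$, and that $v$ derives $s$. By bilinearity every subterm of $\bar s$ has a nonzero value. By the induction hypothesis, the children of the root therefore give a live string $\alpha$ with $out(\alpha)=v$ and $|sk(\alpha)|\le|s|$. Since step 2 does not apply, $v\in Q$ and $|t_v|\le|sk(\alpha)|$. So $v\to\alpha$ is a production, and $v$ derives $s$.

A counter-example $s$ lies in $T$ or in $T(G')$, so it is not a leaf and has at most $d$ children per node. If $|s|\le B$, then $s\in T(G')$ iff the first coordinate of $val(\bar s)$ is 1. Also $s\in T$ iff the first coordinate of $row(\bar s)$ is 1. Hence the two vectors differ. Q.E.D.

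An overflow may mean that $G^*$ is large, or that the table is wrong. The next lemma lets us deal with both cases without examining every nonterminal. Say that a live string $\alpha=X_1\cdots X_j$ *passes* if none of the terms $open(\alpha),\bar t_{X_1},\dots,\bar t_{X_j}$ is faulty. This test costs at most $(d+1)r$ queries.

**Lemma 4** *At any stage of BUILD, at most $|G^*|$ live strings pass.*

Proof. Suppose $\alpha=X_1\cdots X_j$ passes. Then $row(open(\alpha))=val(open(\alpha))\ne0$, so $open(\alpha)$ occurs in the code of a member of $T$. Thus $t_{X_1},\dots,t_{X_j}$ are the first children of a node of that member. It follows that $\alpha^*=[t_{X_1}]\cdots[t_{X_j}]$ is a nonempty prefix of a right-hand side of $G^*$. There are at most $|G^*|$ such prefixes.

It remains to show that $\alpha\mapsto\alpha^*$ is injective on passing strings. Let $v,v'\in Q$ occur in passing strings, with $[t_v]=[t_{v'}]$. The code of a non-leaf skeleton can occur in a code only as a complete subtree, so $row(\bar t_v)=row(\bar t_{v'})$. Neither term is faulty, so $v=v'$. Q.E.D.

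**The Learning Algorithm LR**

```
Propose the empty grammar and receive a counter-example s;
x_1 := the code of s;  e_1 := □;  K := 1;  B := |s|^2;
Repeat
   fill in the missing entries of the table;
   run BUILD;
   If BUILD overflows then
      choose α uniformly among the first K live strings of the last list;
      If α passes then K := 2K
      else extend the table by Lemma 2, using a faulty term of the test;
   else
      propose the grammar G' returned by BUILD;
      If the reply is a counter-example s then
         B := max(B, |s|^2);
         If the code of s is faulty then extend the table by Lemma 2;
Until the reply is yes;
Output G'.
```

**Theorem 5** *For every context-free grammar $G$, the algorithm LR always halts with a grammar structurally equivalent to $G$. In every run it makes at most*
$$r+1+\log\log m$$
*structural equivalence queries and*
$$O(R^3+d^2R^2+R^2\log m)$$
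*structural membership queries. Its expected running time is polynomial in $|G^*|$ and $m$, with degree independent of $d$. The expected size of its largest conjecture is polynomial in $|G^*|$ alone.*

Proof. The first counter-example is in $T$, so the initial table is valid. The table can be extended at most $r-1$ times.

*Equivalence queries.* By Lemma 3, a later counter-example whose code is not faulty has size greater than the square of the size of every earlier one. The first has size at least 2, so this happens at most $\log\log m$ times. Every other later counter-example extends the table. Adding the first and last queries gives the stated bound.

*Termination.* There are at most $(2^r+|\Sigma|+1)^d\le2^{dR}$ strings of length at most $d$ over $Q\cup\Sigma$. Since $K$ doubles only after an overflow, it doubles at most $dR$ times. Every other test extends the table, so there are at most $dR+r$ tests. Hence the loop is executed $O(dR+\log\log m)$ times. It ends only with the reply *yes*.

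*Membership queries.* Stored entries remain valid when the table grows, so the table costs $O(R^3)$ queries in total. The tests cost $O(d^2R^2)$, and checking the counter-examples costs $O(r(r+\log\log m))$. Since $B\le m^2$, every term given to Lemma 2 has $O(dm^2)$ nodes. The extensions therefore cost $O(r^2\log(dm))$. As $d\le r$, the stated bound follows.

*Time.* Each $x_i$ has $O(dm^2)$ nodes, and each new context exceeds an old one by $O(dm^2)$ nodes. So all queries have size $O(rdm^2)$. Also $d\le R\le2|G^*|+2$. If $K_{\max}$ is the final budget, the running time is thus bounded by a fixed polynomial in $K_{\max}$, $|G^*|$ and $m$. Every conjecture has size at most $(d+1)K_{\max}+|\Sigma|$.

Let $K_0$ be the least power of two with $K_0\ge r|G^*|$. At most $r$ tests are made at any one value of $K$, because each failed test extends the table. By Lemma 4, each test passes with probability at most $|G^*|/K$, conditionally on the whole preceding run. So if the budget reaches $2^jK_0$, it is doubled again with probability at most $2^{-j}$. Whatever the teacher does,
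$$\Pr[K_{\max}\ge2^iK_0]\le\prod_{j<i}2^{-j}=2^{-i(i-1)/2}.$$
Hence $\mathbb E[K_{\max}^c]=O(K_0^c)$ for every fixed $c$, which gives both expectations. Q.E.D.

Proposition 1 turns these bounds into bounds in the size of the grammar. They also apply to parenthesis grammars, whose productions have the form $A\to[\alpha]$ with $\alpha$ nonempty and free of brackets. The sentences of such a grammar are the written forms of the skeletons of the grammar with productions $A\to\alpha$.

**Corollary 6** *Within the expected time of Theorem 5, every grammar $G$ of structural ambiguity 1, and so every unambiguous grammar, is learned with at most $|G|+3+\log\log m$ structural equivalence queries and $O(|G|^3+d^2|G|^2+|G|^2\log m)$ structural membership queries. For structural ambiguity at most $k$, a total of $|G|^{O(k)}\log m$ queries suffices, and $k$ need not be known. For parenthesis grammars the same bounds hold with ordinary equivalence and membership queries.*

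## 4 Lower bounds

In this section the output of a learner counts as its last conjecture. For a nonempty word define $comb(a)=\sigma(a)$ and $comb(wa)=\sigma(comb(w),a)$. Thus $|comb(w)|=2|w|$.

**Theorem 7** *Let $\mathcal A$ be a deterministic learner for all grammars with $d=2$. Suppose its running time is at every moment polynomial in $|G^*|$ and the size of the largest counter-example so far. For infinitely many $\ell$ there is a target with $\ell$ terminals and $r=O(\ell^2)$ on which $\mathcal A$ can be forced to make $2^{\Omega(\ell)}$ queries while receiving only counter-examples of size at most $2\ell$.*

*If the conjectures of $\mathcal A$ are invertible, the same lower bound holds for an unambiguous target grammar of size $O(\ell^3)$.*

Proof. Let $|\Sigma|=\ell$, and let $\pi(w)\in\mathbb F_2^\ell$ record the parity of the number of occurrences of each letter in $w$. For $\varphi:\mathbb F_2^\ell\to\{0,1\}$ put
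$$T_\varphi=\{comb(w)\mid\varphi(\pi(w))=1\}.$$
Suppose $\varphi(x)=\psi(h(x))$ for a linear map $h$ into $\mathbb F_2^b$. Then $T_\varphi$ has an invertible grammar of size $O(\ell2^b)$, whose nonterminals record $h(\pi(w))$.

We use two targets. In both, the coordinates are split into blocks $x$ and $y$. The words $u_x$ and $v_y$ list, once each, the letters whose coordinates are 1 in $x$ and in $y$.

*First target.* Let $\ell=2\lambda$ and $\varphi(x,y)=\sum_{i\le\lambda}x_iy_i$ in $\mathbb F_2$. Apply Proposition 1(a) to the disjoint union of the grammars for the functions $x_iy_i$. This gives $r=O(\ell^2)$.

Let $G'$ be correct on all skeletons of size at most $2\ell$. For each of the $(2^\lambda-1)2^{\lambda-1}$ pairs with $\varphi(x,y)=1$, fix a derivation of $comb(u_xv_y)$, and assign the pair to the nonterminal at $comb(u_x)$. Let $X$ and $Y$ be the sets of first and second components of the pairs assigned to one nonterminal. Exchanging subderivations shows that $\varphi=1$ on $X\times Y$. For $x_0\in X$, the set $X+x_0$ is then orthogonal to $Y$, so $|X||Y|\le2^\lambda$. (This is the standard rectangle bound for the inner product.) Thus $G'$ has at least $(2^\lambda-1)/2$ nonterminals.

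*Second target.* Let $\ell=2^\lambda+\lambda$. Index the coordinates of $x$ by $\mathbb F_2^\lambda$, and put $\varphi(x,y)=x_y$. The $2^\lambda$ conditions "$y=i$ and $x_i=1$" are mutually exclusive, and each involves $\lambda+1$ coordinates. The disjoint union of their grammars is unambiguous and has size $O(\ell^3)$.

Let $G'$ be invertible and correct on all skeletons of size at most $2\ell$. Each $comb(u_x)$ with $x\ne0$ is derived by exactly one nonterminal. Distinct $x$ need distinct nonterminals, since some suffix $v_y$ separates them. So $G'$ has at least $2^{\ell/2}-1$ nonterminals.

For either target, let the teacher return smallest counter-examples. Stop when $\mathcal A$ has written its first conjecture that is correct on all skeletons of size at most $2\ell$. By the above, it has used time $2^{\Omega(\ell)}$. Suppose it has made $q$ queries before this conjecture.

Collect the at most $q$ skeletons queried or returned, together with one member of $T_\varphi$ having at least two leaves. Choose $b$ with $(q+1)^2\le2^b<2(q+1)^2$. A random linear map into $\mathbb F_2^b$ identifies two given distinct vectors with probability $2^{-b}$. So some such map $h$ is injective on the parity vectors of the collected combs. Choose $\psi$ so that $\varphi'(x)=\psi(h(x))$ agrees with $\varphi$ on these vectors.

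All answers so far are also valid for the target $T_{\varphi'}$. This target has $d=2$ and a canonical grammar of size $O(\ell(q+1)^2)$. Since $\mathcal A$ is deterministic, the time it has used is polynomial in $\ell$ and $q$. Therefore $q=2^{\Omega(\ell)}$. Q.E.D.

The next proof uses the idea of Angluin's approximate fingerprints [3]. It also uses the Schwartz–Zippel lemma [12]: a nonzero polynomial of degree $D$ over $\mathbb F_p$ vanishes on at most a fraction $D/p$ of all points.

**Theorem 8** *Let $p\ge5$ be prime, $D=\lfloor\sqrt p\rfloor$ and $k\ge1$. Consider any randomized learner, with unlimited time, whose conjectures have at most $2^D$ nonterminals. There are a teacher and a target $G$ with $d=2$, structural ambiguity at most $k$, $|G|=O(kp^{5/2})$ and $|G^*|=p^{O(k)}$ for which the following holds with probability at least $1/2$: none of the first $\lfloor p^{k/2}/2\rfloor$ queries is a correct conjecture, and the counter-examples to them have size $2^{O(\sqrt p)}$.*

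Proof. The terminals are $o,a_1,\dots,a_p$. A *monomial* is a skeleton $comb(w)$ with $w\in\{a_1,\dots,a_p\}^D$. A *sum* is either $\sigma(o)$ or $\sigma(u,u')$, where $u$ is a sum and $u'$ is a monomial. Reading $\sigma(o)$ as zero, each sum $u$ denotes a polynomial $P_u\in\mathbb F_p[a_1,\dots,a_p]$, which is zero or homogeneous of degree $D$.

For a nonzero $z\in\mathbb F_p^p$, take the productions
$$M_{1,z_i}\to a_i,\qquad M_{j+1,vz_i}\to M_{j,v}\,a_i,\qquad U_0\to o,\qquad U_{v+v'}\to U_v\,M_{D,v'},$$
for $1\le i\le p$, $1\le j<D$ and $v,v'\in\mathbb F_p$. The start symbols are the $U_v$ with $v\ne0$, and useless symbols are removed. This grammar is invertible, has size $O(Dp^2)$, and generates the sums with $P_u(z)\ne0$.

Let $G$ be the disjoint union of these grammars for $k$ independent uniformly random nonzero points. Its structural ambiguity is at most $k$. The class of a sum, or of a comb of a given length at most $D$ over the $a_i$, is determined by its $k$ values. All other non-leaf skeletons are dead. So $n\le(D+1)p^k+1$ and $|G^*|=p^{O(k)}$.

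Let $T_\infty$ be the set of sums with $P_u\ne0$. Each $P_u$ vanishes at the origin, so excluding the origin does not increase its probability of vanishing. Hence $T(G)$ and $T_\infty$ disagree on any fixed skeleton with probability at most $(D/p)^k\le p^{-k/2}$.

Put $H=2^D$, and let $G'$ have at most $H$ nonterminals. There are $\binom pD\ge(p/D)^D\ge H$ squarefree monomials of degree $D$. Fix $H$ of them. Each of their $p^H$ linear combinations is denoted by a sum of fewer than $pH$ monomials. Since $p^H>2^H$, two of these sums $u,u'$ with $P_u\ne P_{u'}$ are derived by the same set of nonterminals.

Extend both sums by the same list of fewer than $pH$ monomials adding up to $-P_u$. Exactly one of the results is in $T_\infty$, while $G'$ treats them alike. So we can fix a skeleton $s(G')$ of size $O(pDH)$ on which $T(G')$ and $T_\infty$ disagree.

Let the teacher answer $G'$ with $s(G')$ whenever this is a valid counter-example. Fix the learner's coins and consider its first $q=\lfloor p^{k/2}/2\rfloor$ queries when the answers are given according to $T_\infty$. They involve at most $q$ skeletons, which do not depend on $G$. With probability at least $1/2$, the set $T(G)$ agrees with $T_\infty$ on all of them. In that event the run against $G$ is identical, and every conjecture in it is refuted. Averaging over the coins gives one target $G$ with the stated property. Q.E.D.

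For fixed $k$ and large $p$, the limit $2^D$ exceeds any given polynomial in $|G^*|$. So learners whose conjectures have size polynomial in $|G^*|$ need $\Omega(|G|^{k/5})$ queries, with $\log m=O(\sqrt p)$. For such learners the exponent $O(k)$ in Corollary 6 has the right order. The theorem does not cover learners whose conjectures grow with $m$ beyond the stated limit.

## 5 Learning in time polynomial in the grammar

Fix $d$ and a lookahead $k\ge0$. The *type* of a skeleton consists of the first $k$ letters of its yield, or the whole yield if that is shorter. In this section a context is a skeleton with one leaf $\Box$.

Consider an internal node, labelled $A$, of a derivation tree from a start symbol. It splits the skeleton as $c\#t$. The node is *determined from below* if $A$ is the only nonterminal deriving $t$. It is *determined from above* if $A$ labels this node in every derivation tree from a start symbol with skeleton $c\#t'$, where $t'$ is any non-leaf skeleton of the same type as $t$. A grammar is *$k$-determined* if every such node is determined in at least one of these two ways.

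In an invertible grammar, and so in $G^*$, all nodes are determined from below. In an LL($k$) grammar all nodes are determined from above, since the parser sees the same lookahead in $c\#t$ and $c\#t'$ until it reaches the node.

The algorithm below names nonterminals both by subtrees and by contexts, as in the distributional learning of Clark [5] and Yoshinaka [13]. It deletes refuted productions as in Angluin [2].

**Theorem 9** *For fixed $d$ and $k$, there is a deterministic algorithm that learns any context-free grammar $G$ from structural equivalence and structural membership queries, in time polynomial in $m$ and the size of the smallest $k$-determined grammar structurally equivalent to $G$.*

Proof. We may take $G$ to be that smallest grammar. Let $N$ be its set of nonterminals.

The conjectures use nonterminals $\langle t\rangle$, having the type of $t$, and $\langle c,w\rangle$, having type $w$. Each nonterminal $X$ stands for a set $\Lambda(X)$ of non-leaf skeletons of its type. Such a skeleton $u$ belongs

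- to $\Lambda(\langle c,w\rangle)$ if $c\#u\in T$;
- to $\Lambda(\langle t\rangle)$ if $c\#u\in T$ for every $c$ with $c\#t\in T$.

For a terminal put $\Lambda(a)=\{a\}$. A production $X\to Y_1\cdots Y_j$ is *sound* if $\sigma(u_1,\dots,u_j)\in\Lambda(X)$ whenever $u_i\in\Lambda(Y_i)$ for all $i$.

The learner starts with no nonterminals. On a positive counter-example it adds $\langle t\rangle$ and $\langle c,w\rangle$ for every split $c\#t$ at an internal node, where $w$ is the type of $t$. The start symbols are the symbols $\langle\Box,w\rangle$ that are present. Apart from those already deleted, the conjecture contains every production of length between 1 and $d$ in which the type of the left side is the concatenation of the types on the right, cut to $k$ letters.

*Negative counter-examples.* Compute a derivation of the counter-example in the conjecture. Every subtree has the type of its label. Using membership queries, choose a lowest node with a label $\langle c,w\rangle$ whose subtree $u$ satisfies $c\#u\notin T$. The root qualifies, so such a node exists.

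Consider the descendants reached from the chosen node through labels of the form $\langle t\rangle$ only. Working upwards, replace the current subtree at each of them by the skeleton $t$ of its label. After each replacement, ask whether $c\#u\in T$ for the modified $u$.

When a node is reached in this order, each child with label $Y$ carries a member of $\Lambda(Y)$. For labels $\langle c',w'\rangle$ this holds because we chose a lowest node. The same is true of the chosen node at the end. If the answer first becomes *yes* at some node, the production used there is unsound. If it never does, the production at the chosen node is unsound. Delete the production found. Thus sound productions are never deleted.

*Positive counter-examples.* Take a node of a derivation tree of $G$ with label $A$, split $c\#t$ and type $w$. Say that $\langle t\rangle$ *represents* $(A,w)$ if the node is determined from below, and that $\langle c,w\rangle$ represents $(A,w)$ if it is determined from above. In both cases the representing symbol $X$ satisfies:

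$(*)$ $\Lambda(X)$ contains every skeleton of type $w$ derived by $A$.

In the second case $\Lambda(X)$ contains nothing else. The symbol $\langle\Box,w\rangle$ also satisfies $(*)$ for every start symbol $A$.

Let $A\to Z_1\cdots Z_j$ be a production of $G$. Let each $Y_i$ represent a pair $(Z_i,w_i)$, or equal $Z_i$ if that is a terminal. Let $X$ have the resulting type $w$ and satisfy $(*)$. We claim that $X\to Y_1\cdots Y_j$ is sound.

Given $u_i\in\Lambda(Y_i)$, put $u_i'=t$ if $Y_i=\langle t\rangle$, and $u_i'=u_i$ otherwise. Then $A$ derives $\sigma(u_1',\dots,u_j')$, which is therefore in $\Lambda(X)$. Changing the $u_i'$ back to $u_i$ one at a time preserves the type and preserves membership in $T$ within every context. This proves the claim.

Now fix a derivation in $G$ of a positive counter-example of type $w_0$. If $\langle\Box,w_0\rangle$ were present and every pair $(A,w)$ in this derivation had a representative present, the conjecture would generate the counter-example by sound productions. So each positive counter-example adds a start symbol or the first representative of some pair.

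There are therefore at most $(|N|+1)(|\Sigma|+1)^k$ positive counter-examples, and each adds at most $2m$ nonterminals. For fixed $d$ and $k$, only polynomially many productions are ever created, and each negative counter-example deletes one. Every step takes polynomial time. Q.E.D.

Since $G^*$ is $k$-determined, Theorem 9 contains the theorem of [11]. To see the gain, take the LL(1) grammar with start symbol $A_1$ and productions
$$A_i\to aA_{i+1}\mid bA_{i+1}\quad(i<\ell),\qquad A_\ell\to aC,\qquad C\to aC\mid bC\mid o.$$
It has size $O(\ell)$, so Theorem 9 learns it in time polynomial in $\ell$ and $m$. The right-branching skeletons of the words $wo$ with $w\in\{a,b\}^\ell$ are pairwise inequivalent, because prefixing $\ell-i$ letters tests the $i$-th letter of $w$. Hence $n\ge2^\ell$.
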